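# The exact range of the GUE–GOE crossover in the log-gamma polymer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the log-gamma polymer of length $t$ with one end fixed and the other summed over a half-line, with an exponential weight of slope $w$. The slope, the position of the fixed end and the shape parameter $\gamma$ may depend arbitrarily on $t$. Let $n$ be the distance from the optimal starting point to the nearer edge of the light cone. We prove that the crossover laws between the GUE and GOE Tracy–Widom distributions describe the one-point fluctuations of the free energy if and only if $1\ll n\ll (t/\gamma)^2$. When the half-line covers the light cone and $\gamma$ is fixed, the GOE law holds exactly for $w=o(\sqrt t)$, and we identify the law that replaces it at steeper slopes. In the same geometry with $\gamma=t^\kappa$ and $\frac12\le\kappa<1$, the GOE law fails at zero slope and is restored by a large enough logarithmic slope.

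## 1 Introduction and conclusions

In the Kardar–Parisi–Zhang class, an interface grown from a half-flat profile has GOE fluctuations on one side and GUE fluctuations on the other. The interpolating laws were found for the exclusion process in [1], and by the replica method for the continuum polymer in [2]. In the continuum, the slope of the flat part can be removed by a Galilean transformation, and the strength of the disorder by a rescaling. A lattice has neither symmetry, so both parameters can affect the limit law.

We consider the log-gamma polymer of Seppäläinen [3], whose site weights are independent with density $\Gamma(\gamma)^{-1}\omega^{-1-\gamma}e^{-1/\omega}$. We call $\gamma$ the shape of the weights. Paths take steps $\pm\frac12$ in space, and the half-flat partition function is

$$Z_w(x,t)=\sum_{y\in\mathbb Z,\ y\le0}e^{wy}\,Z(x,t|y,0),\qquad t/2-x\in\mathbb Z_{\ge0}.$$

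Using the replica Bethe Ansatz of [4], Grange [5] predicted a crossover for $\log Z_w$ at fixed $\gamma$, with $w$ of order $t^{-1/3}$ and $x$ of order $t^{2/3}$. He then let $\gamma\to\infty$. Here we determine how far this prediction extends when $(x,w,\gamma)$ are arbitrary functions of $t$.

Let $Z(m,n)$ be the partition function of up-right paths from $(1,1)$ to $(m,n)$. Put $T=t+2$ and $J=\min(t,t/2-x)+1$. Reversing the paths shows that $Z_w(x,t)$ has the law of $e^{w(x-T/2)}S$, where

$$S=\sum_{j\in I}e^{wj}Z(T-j,j),\qquad I=\{1,\dots,J\}.$$

With $\psi$ the digamma function, define the strictly convex function

$$M_{m,n}(b)=-m\psi(\gamma-b)-n\psi(b),\qquad 0<b<\gamma .$$

Let $\theta$ be its minimiser, and set

$$\rho=\gamma-\theta,\quad f(m,n)=M_{m,n}(\theta),\quad \sigma^3=\tfrac12M_{m,n}''(\theta),\quad \xi=\frac{2\sigma^2}{\psi'(\theta)+\psi'(\rho)}. \tag{1}$$

The optimal starting point $j_*$ is a maximiser on $I$ of $\varphi(j)=f(T-j,j)+wj$. Evaluate Eq. (1) at $(T-j_*,j_*)$ and put

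$$n=\min(j_*,T-j_*),\qquad \alpha_t=\frac{J-j_*}{\xi}-\frac{\xi\varphi'(j_*)}{2\sigma},\qquad \ell_t=1+\frac1{\xi^{-1}+|\varphi'(j_*)|}.$$

Let $\mathcal A$ be the Airy$_2$ process. For $\alpha\in\mathbb R$, let $G_\alpha$ be the distribution function of

$$\sup_{u\le\alpha}\big(\mathcal A(u)-u^2\big)+\min(\alpha,0)^2 .$$

By [6, Theorem 1], these are the crossover laws of [1]. The two ends of the family are the GUE law $G_{-\infty}=F_2$ and the GOE law $G_{\infty}(s)=F_1(2^{2/3}s)$. The latter is the law of the supremum over the whole line [7].

Both theorems concern the condition

$$n\to\infty\qquad\text{and}\qquad n\gamma^2/t^2\to0. \tag{2}$$

**Theorem 1.** *Let $t\to\infty$, with $x,w,\gamma$ depending arbitrarily on $t$. If Eq. (2) holds and $\alpha_t\to\alpha\in[-\infty,\infty]$, then for every $s$*

$$\mathbb P\Big(\frac{\log S-\varphi(j_*)-\log \ell_t}{\sigma}\le s\Big)\longrightarrow G_\alpha(s).$$

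The convergence of $\alpha_t$ can always be arranged by passing to a subsequence. The next theorem shows that Eq. (2) cannot be weakened, whatever the centring and scaling.

**Theorem 2.** *Let $t\to\infty$ and suppose that Eq. (2) fails. Suppose that $(\log S-A_t)/B_t$, with deterministic $A_t$ and $B_t>0$, converges in law to a limit with continuous distribution function $F$. Then one of the bounds*

$$1-F(s)\le e^{-cs^2},\qquad\qquad F(-s)\ge e^{-Cs^3/\log s}$$

*holds for all large $s$, with some $c,C>0$. In particular $F\neq G_\alpha$ for every $\alpha\in[-\infty,\infty]$.*

For instance, if $\gamma\ge ct$, no choice of $x$ and $w$ produces a crossover law. The criterion becomes explicit when the half-line contains every accessible starting point.

**Corollary 3.** *Let $x\le -t/2$. Say that the free energy is GOE if $(\log Z_w-A_t)/B_t$ converges in law to $F_1$ for some $A_t$ and $B_t>0$.*

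*(a) For fixed $\gamma$, the free energy is GOE if and only if $w=o(\sqrt t)$, and then $\sigma\asymp (t(1+|w|))^{1/3}$. If instead $|w|/\sqrt{t\psi'(\gamma)}\to a\in(0,\infty]$, then*

$$\frac{\log Z_w-wx-|w|t/2+t\psi(\gamma)}{\sqrt{t\psi'(\gamma)}}\ \Longrightarrow\ \max_{j\ge1}\big(\mathcal L_j-a(j-1)\big).$$

*Here $\mathcal L_j=\max_{0=s_0\le\dots\le s_j=1}\sum_{i\le j}(W_i(s_i)-W_i(s_{i-1}))$, with independent standard Brownian motions $W_i$. For $a=\infty$ the limit is the Gaussian variable $\mathcal L_1$.*

*(b) For $\gamma=t^\kappa$ with $0<\kappa<1$, the free energy is GOE if and only if*

$$|w|-(2\kappa-1)\log t\to+\infty\qquad\text{and}\qquad w=o(t^{(1-\kappa)/2}).$$

For finite $a$, the limit in (a) is the position of a particle among the reflected Brownian motions of [8], started with spacing $a$. Part (b) shows that a slope can create Tracy–Widom fluctuations as well as destroy them.

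In the window of [5], $\gamma$ is fixed, $\lambda^3=-\psi''(\gamma/2)t/8$, $w=\tilde w/\lambda$ and $x=\lambda^2\tilde x/(2\psi'(\gamma/2))+O(1)$. Theorem 1 applies there with

$$\sigma\sim2^{2/3}\lambda,\qquad \alpha=-2^{2/3}\Big(\frac{\tilde x}8+\frac{\tilde w}{2\psi'(\gamma/2)}\Big). \tag{3}$$

This confirms the crossover and corrects its form. The limit depends on $\gamma$ only through $\alpha$, and the factor $4/(\gamma-1)$ in the kernel of [5] is absent.

GUE fluctuations of $\log Z(m,n)$ are known on the diagonal [9], including for growing $\gamma=o(\sqrt t)$ [10]. At fixed $\gamma$ they are known for aspect ratios bounded away from $0$ and $\infty$ [11], and for very thin rectangles [12]. Convergence to the Airy line ensemble [13] and to the directed landscape [14] is known for fixed $\gamma$ and a fixed direction, and we claim no novelty for Theorem 1 in that setting. Exact formulas at zero slope are given in [15], and fixed slopes at zero temperature are treated in [16]. To our knowledge, the criterion in Eq. (2) and its necessity are new. So is the Airy$_2$ limit on the whole of this range (Theorem 7), where the direction may approach an axis and $\gamma$ may tend to $0$ or $\infty$ at the same time.

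Section 2 collects the scales and the results we quote, chiefly a Fredholm determinant of Barraquand, Corwin and Dimitrov [11] and a characterisation theorem of Virág [17]. Section 3 gives a saddle-point analysis that is uniform in all parameters. Theorem 1 is proved in Section 4. Theorem 2, Corollary 3 and Eq. (3) are proved in Section 5.

## 2 Review of the model and of its scales

### 2.1 The effective large parameter

The series $\psi'(b)=\sum_{i\ge0}(b+i)^{-2}$ gives $\psi'(b)\asymp(1+b)/b^2$ and $-\psi''(b)\asymp\psi'(b)/b$, uniformly in $b>0$. Let $m\ge n$. Then $\theta\le\rho$, and the equation for $\theta$ reads

$$N:=n\psi'(\theta)=m\psi'(\rho).$$

Hence $\gamma n/m\asymp\frac{1+\rho}{\rho}\frac{\theta^2}{1+\theta}$, so that

$$\gamma n/m\le C\theta,\qquad 1+\gamma n/m\asymp1+\theta. \tag{4}$$

Write $\underline\theta=\min(\theta,1)$. Since $\sigma^3\asymp N/\theta$,

$$(\sigma\underline\theta)^3\asymp\frac n{(1+\theta)^2}\asymp\Lambda:=\frac n{(1+\gamma n/m)^2}.$$

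We call a sequence $(m,n,\gamma)$ *regular* if $\Lambda\to\infty$, the sides being exchanged when $m<n$. Eq. (2) says exactly that $(T-j_*,j_*,\gamma)$ is regular.

The vertical correlation length $\eta=2\sigma^2/\psi'(\theta)$ lies between $\xi$ and $2\xi$. Along a regular sequence with $m\ge n$,

$$\sigma\underline\theta\to\infty,\quad \eta\asymp(\sigma\underline\theta)^2(1+\theta)\to\infty,\quad \frac\eta n\asymp\frac1{\sigma\theta}\to0,\quad \log\eta=\psi(\theta)+o(\sigma). \tag{5}$$

The last relation uses $\psi(\theta)=\log(1+\theta)+O(1/\underline\theta)$.

The logarithm of a weight of shape $b$ has mean $-\psi(b)$, variance $\psi'(b)$ and fourth cumulant $\psi'''(b)\le6\psi'(b)^2$. Donsker's theorem therefore applies uniformly in $b$.

We also use Laplace's method in the following form. Suppose that $g_t\to g$ locally uniformly on a closed polyhedron in $\mathbb R^r$ with non-empty interior, that $g$ is continuous, and that $g_t(v)\le C-c|v|$. If $\sigma,\eta\to\infty$, then

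$$\sigma^{-1}\log\Big(\eta^{-r}\sum_{v\in\eta^{-1}\mathbb Z^r}e^{\sigma g_t(v)}\Big)\to\sup g,$$

with the sum and the supremum restricted to the polyhedron. By Skorokhod's representation, the same holds in law for random $g_t$ with a tight constant $C$.

### 2.2 The stationary model

Add independent weights of shape $\gamma-b$ at the sites $(i,0)$ and of shape $b$ at the sites $(0,j)$, with weight one at the origin. The partition function from the origin is $Z^b=U^b+V^b$. Here $U^b$ collects the paths whose first step is horizontal, and $V^b$ those whose first step is vertical. We couple the boundary weights so that $U^b$ increases and $V^b$ decreases with $b$.

By [3, Theorem 3.3], the ratios of $Z^b$ across the edges of a down-right path are independent. They are inverse gamma, of shape $b$ on vertical edges and $\gamma-b$ on horizontal edges. Moreover $Z^b(P+\cdot)/Z^b(P)$ has the law of $Z^b$.

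It follows that for $P=(m,n)$ and $b_1,b_2\in(0,\gamma)$,

$$\log\mathbb E\big[(U^{b_1}(P)+V^{b_2}(P))^{b_2-b_1}\big]=\int_{b_1}^{b_2}M_P(b)\,db. \tag{6}$$

To see this, factor out the product of the $n$ vertical boundary weights. Its power $b_2-b_1$ changes their shape to $b_1$ and contributes $(\Gamma(b_1)/\Gamma(b_2))^n$. What remains is a product of $m$ stationary horizontal ratios, which contributes $(\Gamma(\gamma-b_2)/\Gamma(\gamma-b_1))^m$. This identity, and its use in Lemma 6, come from [18, 19].

### 2.3 The generating function

For real $a$ let $\mathcal C_a^\pm=\{a\pm|y|+iy:y\in\mathbb R\}$, oriented upwards. Consider a rectangle with at least nine rows, in which the site $(i,j)$ has shape $p_i-q_j$, with $p_i>0$. Let $Z$ be its corner-to-corner partition function, and take $\max q_j<a<a'<\min p_i$. By [11, Theorem 2.12], for real $h$,

$$\mathbb E\exp(-e^{-h}Z)=\det(1+K)_{L^2(\mathcal C_a^-)},$$

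$$K(v,v')=\int_{D_v}\frac{dz}{2\pi i}\,\frac{\pi}{\sin\pi(v-z)}\,\frac{e^{-h(z-v)}}{z-v'}\prod_j\frac{\Gamma(v-q_j)}{\Gamma(z-q_j)}\prod_i\frac{\Gamma(p_i-z)}{\Gamma(p_i-v)}. \tag{7}$$

The determinant is the Fredholm series for the measure $dv/2\pi i$. The contour $D_v$ is $\mathcal C^+_{a'}$ with a thin horizontal detour, which puts $v+1,v+2,\dots$ on its right and leaves $\mathcal C_a^-$ on its left.

For $\nu\in\mathbb R^r$ and $a<a'<\min\nu_i$, let $F_\nu(s)=\det(1+K_\nu)_{L^2(\mathcal C_a^-)}$, where

$$K_\nu(v,v')=\int_{\mathcal C^+_{a'}}\frac{dz}{2\pi i}\,\frac{e^{z^3/3-v^3/3-s(z-v)}}{(v-z)(z-v')}\prod_{i=1}^r\frac{\nu_i-v}{\nu_i-z}. \tag{8}$$

This is the Baik–Ben Arous–Péché distribution function. It is continuous, and it is the GUE law when $r=0$. It is unchanged if the product is replaced by $\prod_i(\nu_i+z)/(\nu_i+v)$ and one takes $a>-\min\nu_i$ [11, Lemma 1.12 and Remark 1.16].

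### 2.4 Characterisation of a profile

Let $B_1,\dots,B_r$ be independent Brownian motions of variance $2$, with arbitrary drifts, and set

$$\mathcal B(v,u)=\max_{v=v_0\le\dots\le v_r=u}\sum_i\big(B_i(v_i)-B_i(v_{i-1})\big).$$

We use the following case of [17, Theorem 2].

*Let $\mathcal H_1,\mathcal H_2$ be random continuous functions on $\mathbb R$, almost surely bounded above and independent of the $B_i$. Suppose that $\sup_{v\le u}(\mathcal H_k(v)+\mathcal B(v,u))$ has the same law for $k=1,2$, for all $u$, all $r\ge1$ and all drifts. Then $\mathcal H_1$ and $\mathcal H_2$ have the same law.*

To obtain this case, apply the theorem to the kernels equal to $\mathcal H_k(-v)$ at $(v,0)$ and to $-\infty$ elsewhere. It yields equality in law of $\sup(g+\mathcal H_k)$ for every upper semicontinuous $g$. Functions $g$ that are finite at finitely many points then give the finite-dimensional distributions.

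## 3 Uniform saddle-point analysis of the generating function

### 3.1 Bounds on the action

Take a regular sequence with $m\ge n$. On $\mathbb C\setminus((-\infty,-\theta]\cup[\rho,\infty))$ define

$$\Phi(z)=\int_0^z\big(M_{m,n}(\theta+\zeta)-f(m,n)\big)\,d\zeta .$$

For real $\beta\in(-\theta,\rho)$, put $A_i=\theta+\beta+i$ and $B_i=\rho-\beta+i$. The series for $\psi$ gives

$$\Phi'(\beta+z)=\Phi'(\beta)+\Phi''(\beta)z+z^2\sum_{i\ge0}\Big(\frac n{A_i^2(A_i+z)}+\frac m{B_i^2(B_i-z)}\Big). \tag{9}$$

At $\beta=0$ the first two terms vanish, and the sum is an average of rational functions. Let $A$ take the values $\theta+i$ with probabilities proportional to $(\theta+i)^{-2}$, and define $B$ in the same way from $\rho$. The likelihood ratio $(\theta+i)^2/(\rho+i)^2$ is non-decreasing in $i$, so the two variables can be coupled with $A\le B$. Then

$$\Phi'(z)=N\,\mathbf E\,g(z),\qquad g(z)=\frac{(A+B)z^2}{(A+z)(B-z)}=\frac{(A+B)\big(ABz^2+(B-A)|z|^2z-|z|^4\big)}{|A+z|^2|B-z|^2}. \tag{10}$$

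In particular $\sigma^3=N\,\mathbf E(A^{-1}+B^{-1})\le2n\sum_i(\theta+i)^{-3}$. Since $\sigma\theta\to\infty$, we also have $\Phi(z/\sigma)\to z^3/3$ locally uniformly.

**Lemma 4.** *Fix $L$ and $C_0$. The following bounds eventually hold for all real $\beta$ with $|\beta|\le C_0/\sigma$, with $C$ depending only on $L$ and $C_0$.*

1. *On $\mathcal C_\beta^\pm$ we have $\pm\operatorname{Re}\Phi(z)\le C-L\sigma|\operatorname{Im}z|$.*
2. *If $0\le\operatorname{Re}z\le|\operatorname{Im}z|$, then $\operatorname{Re}\Phi(z)\le0$.*
3. *If $v\in\mathcal C_\beta^-$, $k\ge1$ and $\operatorname{Re}(v+k)\le0$, then*
$$\operatorname{Re}\big(\Phi(v)-\Phi(v+k)\big)\ge Lk\big(\sigma+\log(2+|\operatorname{Im}v|)\big).$$

*Proof.* By conjugation we may work in the upper half-plane.

(1) Let $z=r(\pm1+i)/\sqrt2$. Since $\operatorname{Re}z^2=0$, Eq. (9) gives

$$\pm\sqrt2\,\frac d{dr}\operatorname{Re}\Phi(\beta+z)=\Phi'(\beta)-r^2\sum_i\Big(\frac n{A_i|A_i+z|^2}+\frac m{B_i|B_i-z|^2}\Big)\le C\sigma-c\sigma^3\min(r,\theta)^2 .$$

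Integrate this bound, using $\Phi(\beta)=O(1)$ and $\sigma\theta\to\infty$.

(2) By Eq. (10), $\operatorname{Re}(zg(z))$ has the sign of

$$AB\operatorname{Re}z^3+(B-A)|z|^2\operatorname{Re}z^2-|z|^4\operatorname{Re}z.$$

All three terms are non-positive in the sector. Thus $\operatorname{Re}\Phi$ is non-increasing along each ray from $0$.

(3) Write the points of $[v,v+k]$ as $z=-d+iy$, with $r=|z|$. Here $y\ge\frac12$ and $0\le d\le y+|\beta|$, so $|A+z|\asymp A+y$ and $|B-z|\asymp B+y$. Eq. (10) gives

$$-\operatorname{Re}g(z)=\frac{(A+B)D}{|A+z|^2|B-z|^2},\qquad D=AB(y^2-d^2)+(B-A)dr^2+r^4 .$$

The quantity $D$ can be negative only where $d>y$. That part of the segment has length at most $|\beta|$, and on it $D\ge-CABy|\beta|$. The part where $d\le y-\frac18$ has length at least $k/2$, and on it $D\ge ABy/8$. Hence the integral of $-\operatorname{Re}g$ over the segment is at least half of its integral over this second part.

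On the second part we claim that $-\operatorname{Re}g\ge c\min(A,y/A)$. If $r\le A$, this follows from $D\ge ABy/8$. If $A\le r\le B$, it follows from

$$D\ge AB(y^2-d^2)+Bdr^2\ge ABy^2.$$

If $B\le r$, it follows from $D\ge r^4$. Therefore $\operatorname{Re}(\Phi(v)-\Phi(v+k))\ge ck\,\Omega(y)$, where

$$\Omega(y)=n\sum_i\frac{\min((\theta+i)^2,y)}{(\theta+i)^3}.$$

First, $\Omega(y)\ge\sigma(\sigma\underline\theta)^2/4$. Second, keeping only the terms with $\theta+i\le(1+\theta)\sqrt y$ gives $\Omega(y)\ge n(1+\theta)^{-2}\log\sqrt y$ for $y\ge1$. Both $\sigma\underline\theta$ and $n(1+\theta)^{-2}$ tend to infinity, which proves (3). ∎

### 3.2 Limit of the kernel

**Proposition 5.** *Let $(m,n,\gamma)$ be regular. Add $r\ge0$ columns of shapes $\theta+(\nu_i+o(1))/\sigma$, with $r$ and $\nu\in\mathbb R^r$ fixed, and let $\tilde Z$ be the resulting partition function. Then $(\log\tilde Z-f(m,n))/\sigma$ converges in law to $F_\nu$.*

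*Proof.* Suppose first that $m\ge n$. We absorb the $o(1)$ into $\nu_i$. In Eq. (7), take $q_j=0$ and $h=f(m,n)+\sigma s$, and shift all variables by $\theta$. The integrand becomes

$$\frac{\pi}{\sin\pi(v-z)}\,\frac{e^{\Phi(z)-\Phi(v)-\sigma s(z-v)}}{z-v'}\,\Pi(v,z),\qquad \Pi(v,z)=\prod_{i=1}^r\frac{\Gamma(\nu_i/\sigma-z)}{\Gamma(\nu_i/\sigma-v)} .$$

Fix $a<\min\nu_i-3$, let $v,v'\in\mathcal C^-_{a/\sigma}$, and put $y=|\operatorname{Im}v|$.

For at least one $a'\in\{a+1,a+2\}$, the wedge $\mathcal C^+_{a'/\sigma}$ stays at distance at least $1/(3\sigma)$ from $v+\mathbb Z$. Choose the smaller such $a'$. By Cauchy's theorem and Lemma 4(1), the kernel does not depend on this choice. Removing the detour, as in [10, 11], writes $K$ as an integral over this wedge plus residues at points $v+k$ with $k\ge1$. Residues occur only if $y\ge\frac13$, and then $k\le3y$.

*The residues.* We have $|v+k-v'|\ge k/\sqrt2$ and $|\Pi(v,v+k)|\le y^{-rk}\le3^{rk}$. The $k$-th residue is therefore bounded by

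$$2\exp\big(\operatorname{Re}(\Phi(v+k)-\Phi(v))+k(\sigma|s|+r\log3)\big).$$

If $\operatorname{Re}(v+k)\le0$, apply Lemma 4(3). Otherwise $v+k$ lies in the sector of Lemma 4(2), or on a wedge $\mathcal C^+_\beta$ with $\beta=O(1/\sigma)$. In both cases $\operatorname{Re}\Phi(v+k)\le C$, while $\operatorname{Re}\Phi(v)\ge L\sigma y-C$. For large $L$, the residues thus sum to at most $Ce^{-\sigma}(1+y)^{-2}$.

*The integral.* On the wedge, the sine factor and $|z-v'|^{-1}$ are both $O(\sigma)$. By Stirling's formula,

$$|\Gamma(\nu_i/\sigma-z)|\le C\sigma,\qquad |\Gamma(\nu_i/\sigma-v)|^{-1}\le C|\nu_i/\sigma-v|.$$

Hence $|\Pi|\le C(1+\sigma|v|)^r$. After rescaling all variables by $\sigma$, the integrand converges pointwise to that of Eq. (8), and Lemma 4(1) bounds it by a function that decays exponentially in $z$ and $v$.

Consequently $\sigma^{-1}K(v/\sigma,v'/\sigma)$ converges to $K_\nu(v,v')$ and is bounded by $C(1+|v|)^{-2}$. By Hadamard's inequality and dominated convergence, the Fredholm series converges to $F_\nu(s)$. This series equals $\mathbb P(\log\tilde Z+\mathcal G\le h)$ for an independent standard Gumbel variable $\mathcal G$. Since $\sigma\to\infty$, the claim follows.

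If $m<n$, transpose the rectangle. The added lines become rows, with $q_i=\theta-\nu_i/\sigma$ in the new notation. Then $\Pi(v,z)$ is replaced by $\Pi(-z,-v)$, and we take $a>1-\min\nu_i$. The new factor is at most $C(1+\sigma|z|)^r$ on the wedges and at most $y^{-rk}$ at the residues. The same proof gives the second form of $F_\nu$ in Section 2.3. ∎

## 4 Large-time limit of the free energy

### 4.1 Comparison with the stationary model

Fix a regular sequence with $m\ge n$. To a site $P=(m+i,n+j)$ we assign an abscissa and a height,

$$u(P)=\frac{j\psi'(\theta)-i\psi'(\rho)}{2\sigma^2},\qquad H(P)=\frac{\log Z(P)-M_P(\theta)}\sigma .$$

The abscissa is $j/\eta$ on the column $(m,n+j)$, and $k/\xi$ on the antidiagonal $(m-k,n+k)$.

Call $P$ *near* if $i,j=O(\eta)$, and write $b(z)=\theta+z/\sigma$. We have $M_P'(\theta)=-2\sigma^2u(P)$. For near $P$ and bounded $z$, Eq. (5) gives $M_P''(b(z))\sim2\sigma^3$. Therefore

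$$M_P(b(z))=M_P(\theta)+\sigma\big(z^2-2u(P)z+o(1)\big). \tag{11}$$

If $u(P)\to u$, the minimiser of $M_P$ is $b(u+o(1))$, and $f(P)=M_P(\theta)-\sigma(u^2+o(1))$. Proposition 5 with $r=0$ then gives

$$\mathbb P(H(P)\le s)\to F_2(s+u^2). \tag{12}$$

**Lemma 6.** *Let $P$ be near, with $u(P)\to u$, and let $R>0$. Put $b_\pm=b(u\pm2R)$. Each of the events $V^{b_+}(P)\ge U^{b_+}(P)$ and $U^{b_-}(P)\ge V^{b_-}(P)$ has probability at most $e^{-R^3}+o(1)$.*

*Proof.* Put $b=b_+$ and $\mu=R/\sigma$. On the first event, monotonicity gives $U^b+V^{b-\mu}\le2(U^{b-2\mu}+V^{b-\mu})$. Raise the ratio of the two sides to the power $\mu/2$, and apply the Cauchy–Schwarz inequality and Eq. (6). The probability is at most

$$2^{\mu/2}\exp\Big(\frac12\int_{b-2\mu}^{b-\mu}M_P-\frac12\int_{b-\mu}^{b}M_P\Big).$$

By Eq. (11) this tends to $e^{-R^3}$. The second event is treated symmetrically. ∎

We now compare $Z$ with $Z^b$, in the manner of [20]. Let $P'$ lie weakly north-west of $P$. A path from $(1,j)$ to $P$ must meet a path from $(1,1)$ to $P'$. Exchanging their tails shows that $V^b/Z$ is non-decreasing towards the north-west. In the same way $U^b/Z$ is non-increasing. It follows that

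$$\frac{Z(P')}{Z(P)}\le2\,\frac{Z^b(P')}{Z^b(P)} \tag{13}$$

in each of the following situations:

- $V^b(P)\ge U^b(P)$ and $P'$ is weakly north-west of $P$;
- $U^b(P)\ge V^b(P)$ and $P'$ is weakly south-east of $P$.

In each situation, the inequality between $U^b$ and $V^b$ also passes from $P$ to $P'$.

Along the column or the antidiagonal, $\sigma^{-1}(\log Z^{b(z)}(P)-M_P(\theta))$ is a random walk, by Section 2.2. Per unit of abscissa its drift is $-2z+o(1)$ and its variance is $2+o(1)$.

### 4.2 The Airy process

**Theorem 7.** *Along every regular sequence, the linear interpolation $H_t$ of $k/\xi\mapsto H(m-k,n+k)$ converges in law to $\mathcal A(u)-u^2$, uniformly on compact sets. For every $L$, the variables $\sup_u(H_t(u)+L|u|)$ are tight.*

*Proof.* By transposition and the reversibility of $\mathcal A$, we may assume $m\ge n$.

*Step 1: tightness.* This step applies both to the column and to the antidiagonal. Fix $u_0>0$ and apply Lemma 6 at the abscissas $\pm u_0$. With probability at least $1-2e^{-R^3}-o(1)$, Eq. (13) places every increment of $H$ in $[-u_0,u_0]$ between the increments of the two walks with $z=\pm(u_0+2R)$, up to an error $\sigma^{-1}\log2$. Since $R$ is arbitrary, Donsker's theorem and Eq. (12) give tightness on compact sets.

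Next let $L>0$, and apply Lemma 6 at abscissa $L+2R$. With probability at least $1-e^{-R^3}-o(1)$, the increments of $H$ beyond this point are bounded by those of a walk of drift $-2L+o(1)$, up to the same error. Kolmogorov's inequality on dyadic blocks shows that the supremum of this walk plus $Lu$ is tight. The negative side is symmetric. This proves the second assertion, for both lines.

*Step 2: the column.* Let $\mathcal H$ be a subsequential limit of the profile along the column. Fix real numbers $u,z_1,\dots,z_r$, put $n'=n+\lfloor u\eta\rfloor$, and add columns of shapes $b(z_i)$ to the rectangle $(m,n')$. Then

$$\tilde Z=\sum_{1\le j_0\le\dots\le j_r=n'}Z(m,j_0)\prod_{i=1}^r\prod_{j=j_{i-1}}^{j_i}\omega_{m+i,j}.$$

As functions of $v=(j-n)/\eta$, the partial sums of $\sigma^{-1}(\log\omega_{m+i,j}+\psi(\theta))$ converge to Brownian motions $B_i$ of variance $2$ and drift $-2z_i$. They are bounded in modulus by $C+(2|z_i|+1)|v|$, with $C$ tight.

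Each term of $\tilde Z$ contains $n'-j_0+r$ added weights. It therefore equals

$$\exp\big(M_{m,n'}(\theta)-r\psi(\theta)+\sigma g_t(v_0,\dots,v_{r-1})\big),$$

where $g_t$ converges in law to $\mathcal H(v_0)+\sum_i(B_i(v_i)-B_i(v_{i-1}))$. Step 1 with large $L$ provides the decay needed for Laplace's method. By Eq. (5), $\eta^re^{-r\psi(\theta)}=e^{o(\sigma)}$. Hence

$$\sigma^{-1}\big(\log\tilde Z-M_{m,n'}(\theta)\big)\Longrightarrow\sup_{v\le u}\big(\mathcal H(v)+\mathcal B(v,u)\big).$$

By Proposition 5 and Eq. (11), this limit has distribution function $F_\nu(s+u^2)$, with $\nu_i=z_i-u$. This does not depend on the regular sequence. By Section 2.4, all subsequential limits of all regular sequences have the same law.

One example identifies this law. Take $m=n\to\infty$ and let $\gamma\to0$. The variable $\gamma\log\omega$ tends in law to a standard exponential. If $\gamma\to0$ fast enough, then $\gamma\log Z$ can be coupled to exponential last-passage percolation on $[1,2n]^2$, with an error tending to zero in probability. Moreover

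$$\gamma\sigma\sim2^{4/3}n^{1/3},\qquad \eta\sim2^{5/3}n^{2/3},\qquad \gamma M_{n,n+j}(\theta)=4n+2j+o(1)\quad(|j|<n).$$

With this scaling, the last-passage profile converges to $\mathcal A(u)-u^2$ in finite-dimensional distributions [21]. So $\mathcal H$ has this law.

*Step 3: the antidiagonal.* We use a slow-decorrelation argument, in the spirit of [22]. Let $k/\xi\to u$, and let $j$ be the integer nearest to $k\eta/\xi$. Since $\eta\ge\xi$, the sites $(m-k,n+k)$ and $(m,n+j)$ are ordered coordinatewise. Call them $P_1\le P_2$. Both are near, and both abscissas tend to $u$. We may assume $k\neq0$.

The value $Z(P_2)$ is a non-negative linear combination of the values of $Z$ on the northward and eastward rays from $P_1$. The same holds for $Z^b$, with the same coefficients. By Lemma 6 and Eq. (13), with probability at least $1-2e^{-R^3}-o(1)$,

$$\frac{Z(P_2)}{Z(P_1)}\le2\,\frac{Z^{b_+}(P_2)}{Z^{b_+}(P_1)}+2\,\frac{Z^{b_-}(P_2)}{Z^{b_-}(P_1)}.$$

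For $b=b_\pm$, the ratio on the right has the law of $U^b(\Delta)+V^b(\Delta)$, where $\Delta=P_2-P_1$. By Eq. (11), $M_\Delta(b(z))=M_\Delta(\theta)+o(\sigma)$ for bounded $z$. Apply Eq. (6) to the pairs $(b,b+\mu)$ and $(b-\mu,b)$, with $\mu=R'/\sigma$. Markov's inequality gives

$$\mathbb P\big(\log\max(U^b(\Delta),V^b(\Delta))\ge M_\Delta(\theta)+\epsilon\sigma\big)\le2e^{-\epsilon R'+o(1)} .$$

As $R'$, $R$ and $\epsilon$ are arbitrary, $(H(P_2)-H(P_1))^+\to0$ in probability.

By Eq. (12), the two heights have the same limit law, so $\mathbb E[\arctan H(P_2)-\arctan H(P_1)]\to0$. Together these facts force $H(P_2)-H(P_1)\to0$ in probability. The antidiagonal therefore has the same finite-dimensional limits as the column. ∎

### 4.3 Crossover and GOE limit

Assume Eq. (2) and apply Theorem 7 at $(T-j_*,j_*)$. Differentiating the equation for $\theta$ gives $d\theta/dj=1/(\sigma\xi)$. Hence, with all quantities evaluated at $(T-j,j)$,

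$$\varphi'(j)=w+\psi(\rho)-\psi(\theta),\qquad\varphi''(j)=-2\sigma/\xi^2. \tag{14}$$

Put $p_t=\xi\varphi'(j_*)/\sigma$ and $q_t=(J-j_*)/\xi$, so that $\alpha_t=q_t-p_t/2$. We have the exact identity

$$S=e^{\varphi(j_*)}\sum_{k=1-j_*}^{J-j_*}\exp\Big(\sigma\big(H_t(k/\xi)+p_tk/\xi\big)\Big). \tag{15}$$

The lower limit of $k/\xi$ tends to $-\infty$, by Eq. (5). Since $j_*$ is a maximiser, Eq. (14) gives $p_t\ge-C/\xi$, and also $p_t\le C/\xi$ unless $q_t=0$. Therefore $q_t\to q=\max(\alpha,0)$ and $p_t\to p=2\max(-\alpha,0)$.

If $\alpha>-\infty$, then $\log\ell_t=\log\xi+O(\log\sigma)$. Theorem 7 and Laplace's method give

$$\frac{\log S-\varphi(j_*)-\log\ell_t}\sigma\Longrightarrow\sup_{u\le q}\big(\mathcal A(u)-u^2+pu\big).$$

By the stationarity of $\mathcal A$, the limit has law $G_\alpha$.

### 4.4 GUE limit

If $\alpha=-\infty$, then $p_t\to\infty$ and eventually $j_*=J$. The geometric weights $e^{k\varphi'(j_*)}$ in Eq. (15) have total mass of order $\ell_t$. For fixed $\delta>0$, the indices $k<-\delta\xi$ carry a fraction at most $Ce^{-\sigma p_t\delta}$ of this mass. Their contribution to $S$ is negligible, because $\sup H_t-H_t(0)$ is tight.

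On the remaining indices, $H_t$ is uniformly close to $H_t(0)$ with high probability when $\delta$ is small. Hence $(\log S-\varphi(j_*)-\log\ell_t)/\sigma-H_t(0)\to0$ in probability, and the limit law is $F_2$. This completes the proof of Theorem 1. ∎

## 5 Breakdown of the crossover

We now prove Theorem 2. In Sections 5.1 and 5.2 we allow $I$ to be any integer interval in $[1,T-1]$. The symmetry $(j,w)\mapsto(T-j,-w)$ then lets us assume $j_*=n\le T/2$.

If Eq. (2) fails, then along a subsequence one of the following holds:

- $n$ is constant and $t\psi'(\gamma)\to\infty$;
- $t/(\gamma\sqrt n)$ is bounded.

Indeed, if $n$ and $t\psi'(\gamma)$ are both bounded, then so is $t/\gamma$.

### 5.1 The edge of the light cone

Consider the first case, and put $\tau=\sqrt{t\psi'(\gamma)}$. We have $\tau\gamma\ge\sqrt t$ and $\psi(\gamma)-\log t=o(\tau)$. For $\gamma\ge1$ the second relation follows from $t/\gamma\asymp\tau^2$. For $\gamma\le1$ it follows from $\tau\ge\sqrt t/\gamma$. Define

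$$Y_j=\frac{\log Z(T-j,j)+(T-j)\psi(\gamma)}\tau,\qquad a_t=-\frac{w+\psi(\gamma)}\tau,$$

so that

$$S=e^{-T\psi(\gamma)}\sum_{j\in I}e^{\tau(Y_j-a_tj)}. \tag{16}$$

For fixed $j$, a path to $(T-j,j)$ has $T-1$ weights and is specified by $j-1$ jump times. Donsker's theorem and Laplace's method give $(Y_j)\Rightarrow(\mathcal L_j)$ in finite-dimensional distributions, as in [23]. The entropy factor $t^{j-1}$ is cancelled by $e^{-(j-1)\psi(\gamma)}$, up to $e^{o(\tau)}$.

To control large $j$, fix $\epsilon>0$ and let $b=1/(\epsilon\tau)$. Then $b\to0$ and $b/\gamma\to0$. We have $Z^b\ge\omega_{0,1}Z$, and $\omega_{0,1}\ge1$ with probability tending to one. The sequence

$$\tau^{-1}\big(\log Z^b(T-j,j)+(T-j)\psi(\gamma)\big),\qquad j\ge0,$$

is a random walk with a tight initial value. Its steps have mean at most $\epsilon+o(1)$ and bounded variance. Hence $\sup_j(Y_j-2\epsilon j)$ is tight for every $\epsilon>0$.

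For fixed $j$ and $z>0$,

$$M_{T-j,j}(z/\tau)+(T-j)\psi(\gamma)=\tau\big(z+j/z+o(1)\big).$$

By convexity, $\varphi(j)=-T\psi(\gamma)+\tau(2\sqrt j-a_tj+o(1))$. Pass to a subsequence along which $a_t\to a\in[-\infty,\infty]$ and $I$ converges to an interval $I_\infty$. Since $n$ is a maximiser, $a>0$ if $n+1\in I_\infty$, and $a<\infty$ if $n-1\in I_\infty$. Eq. (16) now gives

$$\frac{\log S+T\psi(\gamma)}\tau+a_tn\ \Longrightarrow\ X=\max_{j\in I_\infty}\big(\mathcal L_j-a(j-n)\big), \tag{17}$$

where $X=\mathcal L_n$ if $a=\pm\infty$.

The variable $X$ is almost surely finite, and it is a supremum of jointly Gaussian variables of variance one. By Gaussian concentration its right tail is at most $e^{-cs^2}$. It is not constant, because $X\ge\mathcal L_n$. By the convergence of types, $F$ is the law of an increasing affine function of $X$. This gives the first bound in Theorem 2.

### 5.2 Weak disorder

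Suppose now that $t/(\gamma\sqrt n)$ is bounded, so that $\gamma\ge c\sqrt t$. This case contains the intermediate-disorder regime of [24]. We bound the fluctuations by a second moment, and then bound the left tail from below by a change of measure.

Under the annealed path measure, the endpoint $j$ has law $\pi(j)\propto e^{wj}\binom t{j-1}$ on $I$. Given $j$, the path is uniform. Let $j_0$ be a mode of $\pi$, and put $n_0=\min(j_0,T-j_0)$.

*Step 1: $n_0\ge cn$.* By Eq. (4), $\theta$ and $\rho$ are bounded below when $j\ge1$ and $|j-n|\le1$. For such $j$, Eq. (14) gives $\varphi'(j)=w+\log(T/n)+O(1)$. Also

$$\frac{\pi(j+1)}{\pi(j)}=e^w\,\frac{T-1-j}{j}.$$

If $j_0<n$, then $\varphi(n)\ge\varphi(n-1)$ gives $e^w\ge cn/T$, and so $j_0\ge e^w(T-1-j_0)\ge cn$. If $j_0>n$, then $\varphi(n)\ge\varphi(n+1)$ gives $e^w\le C$, and so $T-j_0\ge e^{-w}(j_0-1)\ge cn$. Thus

$$\tau^2:=\frac t{\gamma\sqrt{n_0}}$$

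is bounded. Transposing again if necessary, we take $j_0=n_0\le T/2$.

*Step 2: confinement.* For $j\ge j_0$ we have $\pi(j+1)\le\pi(j)j_0/j$, and for $j\le j_0$ we have $\pi(j-1)\le\pi(j)j/j_0$. Iterating these bounds and summing over $j$ gives

$$\pi(|j-j_0|\ge k)\le2\prod_{i<k}(1+i/n_0)^{-1}\le2\Big(1+\frac k{2n_0}\Big)^{-(k-1)/2}. \tag{18}$$

For $k\ge R\sqrt{n_0}$ and $R\ge2$, this is at most $Ce^{-cR\log R}$.

Given $j$, the steps in either half of the path have density at most $C$ with respect to independent Bernoulli steps of parameter $(j-1)/t$. This follows from Stirling's formula, since the density is a ratio of two binomial probabilities.

Suppose that $|j-j_0|\le R\sqrt{n_0}$. If $n_0\le R^2$, the path has at most $2R\sqrt{n_0}$ up-steps, so its height stays within $2R\sqrt{n_0}$ of its chord. If $n_0>R^2$, then $j\le2n_0$, and Bernstein's maximal inequality gives the same conclusion with probability at least $1-Ce^{-cR^2}$.

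Let $\Sigma_R$ be the strip of half-width $3R\sqrt{n_0}$ around the chord ending at $j_0$. Let $S_{\rm out}$ be the contribution to $S$ of the paths that leave $\Sigma_R$. We have shown that

$$|\Sigma_R|\le CRt\sqrt{n_0},\qquad \mathbb ES_{\rm out}\le Ce^{-cR\log R}\,\mathbb ES. \tag{19}$$

*Step 3: the second moment.* Put $\beta=1/(\gamma-2)$. Then $\mathbb ES^2/(\mathbb ES)^2=\mathbf E(1+\beta)^{\mathcal O}$, where $\mathcal O$ counts the common sites of two independent annealed paths. Condition on the second path and on the endpoint $j$ of the first.

Suppose that $\min(j,T-j)\ge n_0/2$. After $d\le t$ steps, the Bernoulli walk of Step 2 occupies any given site with probability at most $C\sqrt{t/(dn_0)}$. Separate the two halves of the path by the Cauchy–Schwarz inequality, and read the second half backwards from its endpoint. Expanding in the meeting times, and using $(1+\beta)^2\le1+3\beta$, we bound the conditional expectation by

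$$(1+3\beta)\sum_{q\ge0}\Big(C\beta\sqrt{t/n_0}\Big)^q\sum_{d_1+\dots+d_q\le t}\ \prod_{i=1}^qd_i^{-1/2}\le(1+3\beta)\sum_{q\ge0}\frac{(C\tau^2)^q}{\Gamma(1+q/2)}\le1+C\tau^2 .$$

The other endpoints have probability at most $Ce^{-cn_0}$, by Eq. (18). Since $\beta\mathcal O\le C\tau^2\sqrt{n_0}$, they contribute at most $C\tau^2\sqrt{n_0}\,e^{C\sqrt{n_0}-cn_0}\le C\tau^2$ to $\mathbf E[(1+\beta)^{\mathcal O}-1]$.

Hence $\operatorname{Var}(S/\mathbb ES)\le C\tau^2$. There are therefore constants $\delta,C_0>0$ such that

$$\mathbb P\big(|\log S-\log\mathbb ES|\le C_0\tau\big)\ge2\delta. \tag{20}$$

For small $\tau$ this follows from Chebyshev's inequality. For $\tau$ bounded below it follows from the Paley–Zygmund and Markov inequalities.

*Step 4: the lower bound.* Fix a large $s$ and take $R=C_1s/\log s$. If $C_1$ is large enough, Eqs. (19) and (20) and Markov's inequality show that the event

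$$\log S\le\log\mathbb ES+C_0\tau,\qquad Q:=S_{\rm out}/S\le\tfrac12e^{-s\tau}$$

has probability at least $\delta$.

Multiply every weight in $\Sigma_R$ by $e^{-\epsilon}$, where $\epsilon=2s\tau/(t+1)$. On the event above, the new partition function $S'$ satisfies

$$S'/S\le(1-Q)e^{-2s\tau}+Q\le e^{-s\tau}.$$

So the event $\mathcal E=\{\log S\le\log\mathbb ES-(s-C_0)\tau\}$ has probability at least $\delta$ under the law $\mathbb P'$ of the modified weights. For large $t$, the relative entropy of $\mathbb P'$ with respect to $\mathbb P$ is

$$\operatorname{Ent}=|\Sigma_R|\,\gamma\,(e^\epsilon-1-\epsilon)\le CRs^2\,\frac{\tau^2\gamma\sqrt{n_0}}t=CRs^2 .$$

The entropy inequality $\mathbb P'(\mathcal E)\log(1/\mathbb P(\mathcal E))\le\operatorname{Ent}+\log2$ now gives

$$\liminf_{t\to\infty}\ \mathbb P\big(\log S\le\log\mathbb ES-(s-C_0)\tau\big)\ge e^{-Cs^3/\log s}. \tag{21}$$

Since $F$ is continuous, Eq. (20) forces $B_t\le C\tau$. Tightness and Eq. (20) then force $|A_t-\log\mathbb ES|\le C\tau$. Eq. (21) therefore yields the second bound in Theorem 2.

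Finally, evaluating the supremum that defines $G_\alpha$ at $u=\min(\alpha,0)$ shows that $G_\alpha\le F_2$. The known tails of $F_2$ give $1-G_\alpha(s)\ge e^{-Cs^{3/2}}$ and $G_\alpha(-s)\le e^{-cs^3}$ for large $s$. Hence $G_\alpha$ satisfies neither bound, and Theorem 2 is proved. ∎

### 5.3 Explicit thresholds for the slope

Let $j_w\in(0,T)$ be the real zero of $\varphi'$. By Eq. (14),

$$j_w=\frac{T\,\psi'(\gamma-\theta_w)}{\psi'(\theta_w)+\psi'(\gamma-\theta_w)},\qquad\text{where}\quad\psi(\theta_w)-\psi(\gamma-\theta_w)=w.$$

*Proof of Corollary 3.* Here $I=\{1,\dots,T-1\}$, and by symmetry we may take $w\le0$. Then $|j_*-j_w|\le1$, so

$$n\asymp1+t\,\psi'(\gamma)/\psi'(\theta_w).$$

If Eq. (2) holds, then $J-j_*\ge n-1\gg\xi$, and so $\alpha_t\to\infty$. By Theorems 1 and 2, the free energy is therefore GOE if and only if Eq. (2) holds.

For fixed $\gamma$ we have $1/\theta_w\asymp1+|w|$, so $n\asymp1+t/(1+w^2)$. Eq. (2) reduces to $w=o(\sqrt t)$, and then $\sigma^3\asymp N/\theta\asymp t(1+|w|)$. If $|w|/\sqrt{t\psi'(\gamma)}\to a>0$, then $n$ is bounded and $a_t\to a$. The limit in (a) follows from Eq. (17) and $\log Z_w\overset{d}{=}w(x-T/2)+\log S$.

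For $\gamma=t^\kappa$ we have $\psi(\theta_w)=\log\gamma-|w|+O(1)$. Hence

$$n\asymp te^{-|w|}\quad\text{if }|w|\le\log\gamma,\qquad n\asymp1+\frac t{\gamma(1+|w|-\log\gamma)^2}\quad\text{if }|w|\ge\log\gamma .$$

Thus $n\to\infty$ if and only if $w=o(\sqrt{t/\gamma})$. Likewise $n\gamma^2/t^2\to0$ if and only if $e^{-|w|}\gamma^2/t\to0$. This proves (b). ∎

*Derivation of Eq. (3).* In the window of [5], $j_*\sim T/2$. Hence $\sigma^3\sim-t\psi''(\gamma/2)/2=4\lambda^3$ and $\xi\sim\sigma^2/\psi'(\gamma/2)$. Since $\varphi'(T/2)=w$, Eq. (14) gives

$$j_w=\frac T2+\frac{w\xi^2}{2\sigma}+o(\xi),\qquad\alpha_t=\frac{J-j_w}\xi+o(1).$$

Substituting $J=T/2-x$ gives Eq. (3).

## References

[1] A. Borodin, P. L. Ferrari and T. Sasamoto, *Transition between Airy$_1$ and Airy$_2$ processes and TASEP fluctuations*, Comm. Pure Appl. Math. 61 (2008).

[2] P. Le Doussal, *Crossover from droplet to flat initial conditions in the KPZ equation from the replica Bethe ansatz*, J. Stat. Mech. (2014).

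[3] T. Seppäläinen, *Scaling for a one-dimensional directed polymer with boundary conditions*, Ann. Probab. 40 (2012).

[4] T. Thiery and P. Le Doussal, *Log-gamma directed polymer with fixed endpoints via the replica Bethe Ansatz*, arXiv:1406.5963.

[5] P. Grange, *Crossover in the log-gamma polymer from the replica coordinate Bethe Ansatz*, arXiv:1707.03521.

[6] J. Quastel and D. Remenik, *Supremum of the Airy$_2$ process minus a parabola on a half line*, J. Stat. Phys. 150 (2013).

[7] K. Johansson, *Discrete polynuclear growth and determinantal processes*, Comm. Math. Phys. 242 (2003).

[8] P. L. Ferrari, H. Spohn and T. Weiss, *Scaling limit for Brownian motions with one-sided collisions*, Ann. Appl. Probab. 25 (2015).

[9] A. Borodin, I. Corwin and D. Remenik, *Log-gamma polymer free energy fluctuations via a Fredholm determinant identity*, arXiv:1206.4573.

[10] A. Krishnan and J. Quastel, *Tracy–Widom fluctuations for perturbations of the log-gamma polymer in intermediate disorder*, arXiv:1610.06975.

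[11] G. Barraquand, I. Corwin and E. Dimitrov, *Fluctuations of the log-gamma polymer free energy with general parameters and slopes*, Probab. Theory Related Fields 181 (2021), arXiv:2012.12316.

[12] A. Auffinger, J. Baik and I. Corwin, *Universality for directed polymers in thin rectangles*, arXiv:1204.4445.

[13] A. Aggarwal and J. Huang, *Strong characterization for the Airy line ensemble*, arXiv:2308.11908.

[14] X. Zhang, *Convergence from the log-gamma polymer to the directed landscape*, arXiv:2505.05685.

[15] E. Bisi and N. Zygouras, *Point-to-line polymers and orthogonal Whittaker functions*, Trans. Amer. Math. Soc. 371 (2019).

[16] P. L. Ferrari and A. Occelli, *Universality of the GOE Tracy–Widom distribution for TASEP with arbitrary particle density*, Electron. J. Probab. 23 (2018).

[17] B. Virág, *The heat and the landscape I*, arXiv:2008.07241.

[18] E. Emrah, C. Janjigian and T. Seppäläinen, *Optimal-order exit point bounds in exponential last-passage percolation via the coupling technique*, Probab. Math. Phys. 4 (2023).

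[19] B. Landon and P. Sosoe, *Upper tail bounds for stationary KPZ models*, Comm. Math. Phys. 401 (2023).

[20] E. Cator and L. P. R. Pimentel, *On the local fluctuations of last-passage percolation models*, Stochastic Process. Appl. 125 (2015).

[21] A. Borodin and S. Péché, *Airy kernel with two sets of parameters in directed percolation and random matrix theory*, J. Stat. Phys. 132 (2008).

[22] I. Corwin, P. L. Ferrari and S. Péché, *Universality of slow decorrelation in KPZ growth*, Ann. Inst. H. Poincaré Probab. Statist. 48 (2012).

[23] P. W. Glynn and W. Whitt, *Departures from many queues in series*, Ann. Appl. Probab. 1 (1991).

[24] T. Alberts, K. Khanin and J. Quastel, *The intermediate disorder regime for directed polymers in dimension 1+1*, Ann. Probab. 42 (2014).
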